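\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\supp}{spt}
\DeclareMathOperator{\dist}{dist}

\title[Ma\~n\'e's conjecture with state constraints]{Ma\~n\'e's conjecture with state constraints in the $C^2$ topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a $C^2$ Tonelli Lagrangian $L$, not necessarily reversible, on a compact connected manifold $M$ of any dimension, whose smooth boundary acts as a state constraint. We prove that, for an open and dense set of potentials $V\in C^2(M)$, the constrained Mather, Aubry and Ma\~n\'e sets of $L+V$ consist of one rest point or one periodic orbit. This orbit may alternate between the boundary and the interior. Constrained minimizers can merge and branch, so they do not form a flow, and the proof is entirely variational. For the same potentials we deduce that the constrained ergodic Hamilton-Jacobi equation has a unique solution up to constants. Moreover, if the coupling is small in $C^2$, every equilibrium of the constrained ergodic Mean Field Game is carried by a single closed orbit.

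\smallskip
\noindent\textit{2020 Mathematics Subject Classification: 37J51; 35F21; 49L25; 49N80.}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a continuum of small players. If the players are deterministic, minimize a long run average cost and cannot leave a compact region $M$, one is led to the ergodic system
\begin{equation}\label{eq:MFG}
\begin{cases}
H(x,Du)=c+V(x)+F(x,m) & \text{in } M,\\
\operatorname{div}\big(m\,D_pH(x,Du)\big)=0 & \text{in } M,\\
\int_M dm=1.
\end{cases}
\end{equation}
Here $H$ is the Hamiltonian of a Tonelli Lagrangian $L$, $V$ is a potential, and the first equation is understood in the constrained viscosity sense of Soner \cite{So}. For that equation alone, the ergodic constant and the large time limit were studied by Mitake \cite{Mi}, and minimizing measures were used by Ishii, Mitake and Tran \cite{IMT}. Constrained games with finite horizon were analyzed in \cite{CC,CCC1,CCC2}.

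Cannarsa, Cheng, Mendico and Wang \cite{CCMW} approached \eqref{eq:MFG} through weak KAM theory, taking for $m$ a projected Mather measure. They assume that $L$ is reversible and that the cost of standing still attains its unconstrained minimum in $M$. In that case the constraint does not affect the critical value, and Mather measures sit on rest points. Without these assumptions minimizing curves keep moving: they may land on the boundary, slide along it and take off again. One would like to know how complicated this motion is for a typical potential.

In the absence of constraints this is a well-known question of Ma\~n\'e. He proved in \cite{Ma96} that the Mather measure is unique for a generic potential, and conjectured that it is generically carried by a periodic orbit or a rest point, see also \cite{Ma97}. Figalli and Rifford \cite{FR} obtained density of such potentials in the $C^1$ topology, and in the $C^2$ topology under regularity assumptions on a critical (sub)solution. On surfaces, Contreras, Figalli and Rifford \cite{CFR} showed that the Aubry set is $C^2$-generically hyperbolic, and Contreras \cite{Co24} deduced the conjecture in the $C^2$ topology. We know of no result of this kind with state constraints.

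All these works rely on the Euler-Lagrange flow, which is lost in the presence of a constraint. For instance, if $L=\frac12|v|^2+x_d$ on $\{x_d\ge0\}$, the curves $t\mapsto\big(t,0,\dots,0,\frac12(t-t_0)_+^2\big)$, $t_0\geq 0$, are all minimizers and share their initial position and velocity. So hyperbolicity and shadowing are not available. Furthermore, along an orbit that grazes the boundary, minimality controls the second variation only on a cone. Thus, even when a periodic minimizer has been found, it is not clear that it survives a perturbation.

Our main result, Theorem \ref{thm:main}, is the following.

\begin{quote}
\emph{Let $M$ be a compact connected manifold with smooth boundary and let $L$ be a $C^2$ Tonelli Lagrangian on $M$. For $V$ in an open and dense subset of $C^2(M)$, all complete semistatic curves of $L+V$ constrained to $M$ are time translates of one curve, which is constant or periodic.}
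\end{quote}

There is no restriction on the dimension, and no convexity is required of the boundary. The boundary may also be empty; we need that case because the argument has to be applied to $\partial M$ itself. The class $C^2$ is the one in which the couplings $F(\cdot,m)$ of \cite{CCMW} take their values, and we make no claim about finer topologies. Closures of bounded domains of $\R^d$ with $C^3$ boundary are covered, after a $C^3$ change of variables. Boundaries that are only $C^2$, which are allowed in \cite{CCMW}, are not.

The proof has two parts. In the first one we close an orbit, perturbing the potential only in a small interior ball, so that the behavior of curves at the boundary plays no role. We penalize the squared distance from an almost minimizing loop of large period $T$. The penalty acts during a time of order $T$, whereas reconnecting two nearby strands is paid for only once, and this produces a gain of a factor $T$. A first use of this gain separates the actions of loops with periods below $0.9\,T$ and up to $1.1\,T$. Then a reward at one place yields a loop of period less than $1.2\,T$ whose mean action is optimal among all periods up to $1.7\,T$. A second use of the gain makes this loop exactly minimizing. In the second part we push the orbit against the boundary at finitely many of its contact points. This forces all nearby minimizers to touch the boundary there, and restores the convexity that is needed for stability.

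Several ingredients are borrowed. Potentials that vanish on a loop and grow quadratically away from it appear in \cite{Ma96,CI,Co24}. The comparison of the action of a loop with the distance between its strands, and the cutting of a loop where two strands are close, are familiar from ergodic optimization for expanding and hyperbolic maps \cite{YH,Co16,HLMXZ}. Reconnection at quadratic cost is the mechanism of Mather's crossing lemma \cite{Mat}, and the $C^{1,1}$ regularity of constrained minimizers is due, in a slightly different setting, to Cannarsa, Capuani and Cardaliaguet \cite{CCC1}.

The paper is arranged as follows. Section \ref{sec:prel} collects the basic facts on constrained semistatic curves. The closing lemma is proved in Section \ref{sec:closing}. Section \ref{sec:stab} deals with stability and contains the main theorem. In Section \ref{sec:MFG} we return to system \eqref{eq:MFG}. A regularity proof is postponed to the Appendix.

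\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The following conventions are in force in the whole paper.
\begin{itemize}
\item $M$ is a compact connected $C^\infty$ manifold of dimension $d\ge1$, with smooth and possibly empty boundary, and $M^\circ$ is its interior. We attach an exterior collar to $M$ and fix a Riemannian metric which is a product near $\partial M$. The function $r\in C^\infty(M)$ is positive in $M^\circ$ and equals the distance from $\partial M$ near $\partial M$.
\item $L\in C^2(TM)$ is a Tonelli Lagrangian: $L_{vv}$ is positive definite and $L(x,v)/|v|\to+\infty$ uniformly as $|v|\to\infty$. A \emph{potential} is an element of $C^2(M)$.
\item A \emph{curve} is absolutely continuous and takes its values in $M$. A \emph{loop} is a closed curve defined on an interval of length $P>0$, called its period, and extended periodically. Constant loops are allowed.
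\item The \emph{time average} of a curve defined on a bounded interval is the image of the normalized Lebesgue measure. For a function $f$ on $M$ we write $\int_\gamma f=\int f(\gamma(t))\,dt$.
\end{itemize}
We use freely Tonelli's compactness and lower semicontinuity theorem, and the fact that minimizers are $C^2$ solutions of the Euler-Lagrange equation as long as they stay in $M^\circ$, see \cite{Fa}.

\subsection{Semistatic curves with state constraints}
For a potential $V$, define the critical value and the action by
\[
c(V)=-\inf_{\gamma\ \text{loop}}\frac1P\int_0^P\big(L(\gamma,\dot\gamma)+V(\gamma)\big)dt,\qquad
\A_V(\gamma)=\int\big(L(\gamma,\dot\gamma)+V(\gamma)+c(V)\big)dt .
\]
The function $c$ is convex, nonincreasing and $1$-Lipschitz for the uniform norm. Every loop has nonnegative action, and we call it a \emph{null loop} if its action is zero.

Let $\Phi_V(x,y)$ be the infimum of $\A_V$ over all curves from $x$ to $y$, of any duration. Then $\Phi_V(x,x)=0$, the triangle inequality holds, and $\Phi_V(x,y)\le C\dist(x,y)$. So $\Phi_V$ is bounded and Lipschitz, locally uniformly in $V$. The \emph{defect} of a curve from $x$ to $y$ is $\A_V(\gamma)-\Phi_V(x,y)\ge0$. It does not increase when the curve is restricted to a subinterval.

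\begin{definition}[Semistatic and static curves]
A curve $\gamma:\R\to M$ is \emph{$V$-semistatic} if it has zero defect on every bounded interval. It is \emph{$V$-static} if
\[
\A_V(\gamma|_{[s,t]})=-\Phi_V(\gamma(t),\gamma(s))\quad\text{for all } s<t .
\]
The (projected) Ma\~n\'e and Aubry sets are the unions of the semistatic and of the static curves, respectively. A \emph{projected Mather measure} is a weak limit of time averages of loops with $\A_V(\gamma)/P\to0$, and the Mather set is the closure of the union of the supports of these measures.
\end{definition}

Null loops are static, and static curves are semistatic.

\begin{lemma}[Compactness]\label{lem:comp}
Let $V_n\to V$ uniformly and $R_n\to\infty$, and let $\gamma_n:[-R_n,R_n]\to M$ be curves whose $V_n$-defects tend to zero. Then a subsequence converges locally uniformly to a $V$-semistatic curve. Moreover, every potential has a semistatic curve.
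\end{lemma}

\begin{proof}
The actions on bounded intervals are bounded. So a subsequence converges locally uniformly to some $\gamma$, and
\[
\A_V(\gamma|_{[s,t]})\le\liminf_n\Phi_{V_n}(\gamma_n(s),\gamma_n(t)).
\]
Since the $\Phi_{V_n}$ are equi-Lipschitz, the right side is at most the $V$-action of any curve from $\gamma(s)$ to $\gamma(t)$. Hence $\gamma$ is semistatic.

Let now $\gamma$ be a loop of period $P$, and let $u=\Phi_V(x,\cdot)$ for some $x\in M$. The defect of $\gamma$ on $[s-R,s+R]$ is at most $\A_V(\gamma|_{[s-R,s+R]})-u(\gamma(s+R))+u(\gamma(s-R))$. Therefore
\begin{equation}\label{eq:meandefect}
\frac1P\int_0^P\big(\text{defect of }\gamma\text{ on }[s-R,s+R]\big)\,ds\le 2R\,\frac{\A_V(\gamma)}{P}.
\end{equation}
As $\A_V(\gamma)/P$ can be made arbitrarily small, the first assertion applies.
\end{proof}

Near $\partial M$ we use charts in which $x_d=r$, and we set
\[
\alpha=\langle L_{vv}^{-1}e_d,e_d\rangle>0,\qquad \beta_V=\big\langle L_{vv}^{-1}(L_x+DV-L_{vx}v),e_d\big\rangle .
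\]
Thus $\beta_V(x,v)$ is the second derivative of $r$ along the unconstrained extremal of $L+V$ through $(x,v)$. The next lemma is proved in the Appendix.

\begin{lemma}[Regularity]\label{lem:reg}
For $V$ in a bounded subset of $C^2(M)$, the $V$-semistatic curves are uniformly of class $C^{1,1}$ and satisfy
\begin{equation}\label{eq:energy}
\langle L_v(\gamma,\dot\gamma),\dot\gamma\rangle-L(\gamma,\dot\gamma)=V(\gamma)+c(V).
\end{equation}
Near $\partial M$ one has $(r\circ\gamma)''=\beta_V(\gamma,\dot\gamma)\mathbf 1_{\{r\circ\gamma>0\}}$ a.e., and $\beta_V(\gamma,\dot\gamma)\ge0$ a.e. on $\{r\circ\gamma=0\}$.
\end{lemma}

We record three consequences.
\begin{itemize}
\item[\bf(S1)] If $V_n\to V$ in $C^2$, every sequence of $V_n$-semistatic curves has a subsequence converging in $C^1_{loc}$ to a $V$-semistatic curve.
\item[\bf(S2)] If $V$ has no constant null loop, then $L(x,0)+V(x)+c(V)>0$ on $M$. By \eqref{eq:energy}, the speed of semistatic curves is then bounded away from zero.
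\item[\bf(S3)] Two static curves through the same point have the same velocity there. Indeed, by the triangle inequality their concatenation is static, hence of class $C^1$.
\end{itemize}

\subsection{Uniquely ergodic potentials}
We say that $V$ is \emph{uniquely ergodic}, with measure $m$, if the time averages of curves $\gamma_n$ converge weakly to $m$ whenever their durations $S_n$ tend to infinity and $\A_V(\gamma_n)/S_n\to0$. The next lemma is a form of Ma\~n\'e's generic uniqueness theorem \cite{Ma96}.

\begin{lemma}\label{lem:mazur}
Uniquely ergodic potentials are dense in $C^2(M)$.
\end{lemma}

\begin{proof}
By Mazur's theorem \cite{Ph}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set. Let $V$ be a point of differentiability of $c$, and let $\nu$ be a limit of time averages as above. Since $\A_{V+\lambda f}(\gamma_n)$ is bounded below, we have $\lambda\int f\,d\nu\ge c(V)-c(V+\lambda f)$ for all $f\in C^2(M)$ and $\lambda\in\R$. Hence $\int f\,d\nu=-c'(V)f$, which determines $\nu$.
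\end{proof}

\begin{lemma}[Isolation]\label{lem:iso}
Let $W\ge0$ be a potential. Assume that either
\begin{itemize}
\item[(a)] $V$ is uniquely ergodic with measure $m$, and $\int W\,dm=0$, or
\item[(b)] the zero set of $W$ is the image of a null loop of $V$.
\end{itemize}
Then $c(V+W)=c(V)$, and every $(V+W)$-semistatic curve is $V$-static and lies in $\{W=0\}$. In case (a), it accumulates at every point of $\supp m$ in both time directions.
\end{lemma}

\begin{proof}
We have $c(V+W)\le c(V)$. The opposite inequality follows by testing with long pieces of a $V$-semistatic curve in case (a), and with the null loop in case (b).

Let $\eta$ be $(V+W)$-semistatic. On every interval we have $-C\le\A_V\le\A_{V+W}\le C$ along $\eta$. So there are $s_n\to-\infty$ and $t_n\to+\infty$ with $\eta(s_n)\to p$ and $\eta(t_n)\to q$, where $p=q$ is any prescribed point of $\supp m$ in case (a), and $p,q$ lie on the null loop in case (b). In both cases $\Phi_{V+W}(p,q)+\Phi_V(q,p)\le0$. Fix $s<t$, and bound $\Phi_V(\eta(t),\eta(s))$ by going along $\eta$ to $\eta(t_n)$, then from $q$ to $p$, and then from $\eta(s_n)$ to $\eta(s)$. In the limit,
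\[
\Big[\A_V(\eta|_{[s,t]})+\Phi_V(\eta(t),\eta(s))\Big]+\int_s^tW(\eta)\,dt'\le\Phi_{V+W}(p,q)+\Phi_V(q,p)\le0 .
\]
Both terms on the left are nonnegative, so both vanish.
\end{proof}

\section{A closing lemma with state constraints}\label{sec:closing}

This section is devoted to the following result.

\begin{proposition}[Closing lemma]\label{prop:closing}
Let $V_0$ be uniquely ergodic with measure $m$, and assume that $m(M^\circ)>0$. Then every neighborhood of $V_0$ in $C^2(M)$ contains a potential which has a null loop.
\end{proposition}

We argue by contradiction, assuming until the end of the section that

\medskip
\noindent{\bf(N)} no potential in a certain neighborhood $\mathcal U$ of $V_0$ has a null loop.

\subsection{Good curves}
Fix $x_0\in M^\circ\cap\supp m$. By Lemma \ref{lem:iso} with $W=0$, all $V_0$-semistatic curves are static and accumulate at $x_0$. By (S1)--(S3), some of them pass through $x_0$, and they all do so with the same velocity $v_0\neq0$. Choose a chart $x=(z,y)\in\R\times\R^{d-1}$ in which $x_0=0$ and $v_0=(1,0)$. Norms and balls $B_\rho$, centered at $0$, refer to this chart. We call $z$ the \emph{level}.

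Set $\theta=1/100$. By (S1) there is $\rho>0$ such that $\overline B_{5\rho}\subset M^\circ$, $m(\partial B_\rho)=0$, and $|\dot\gamma-v_0|<\theta$ whenever a $V_0$-semistatic curve $\gamma$ is in $\overline B_{5\rho}$. Put $\mu=m(B_\rho)>0$, and fix $\rho'\in(\rho,2\rho)$ with $m(\overline B_{\rho'})<(1+\theta)\mu$.

\emph{In this section all loops are required to have period at least $\rho$.}

\begin{definition}[Good curves]
Let $\delta_0>0$ and $\|V-V_0\|_{C^2}\le\delta_0$. A curve is \emph{good} (for $V$) in either of the following cases:
\begin{itemize}
\item it is $V$-semistatic;
\item it is a loop which minimizes $\A_V$ among loops with the same period, and its $V'$-action is at most $\delta_0$ for some $V'$ with $\|V'-V_0\|_{C^2}\le\delta_0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
If $\delta_0$ is small enough, every good curve $\gamma$ has the following properties.
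\begin{itemize}
\item[(i)] In $B_{5\rho}$ it solves the Euler-Lagrange equation of $L+V$, and satisfies $|\dot\gamma-v_0|<\theta$ and $|\ddot\gamma|\le C$.
\item[(ii)] Let $I$ be one period if $\gamma$ is a loop, and any interval of length at least $1/\delta_0$ if $\gamma$ is semistatic. Then $\gamma(I)$ meets $B_{\rho/4}$, and
\[
|\{t\in I:\gamma(t)\in B_\rho\}|\ge(1-\theta)\mu|I|,\qquad |\{t\in I:\gamma(t)\in B_{\rho'}\}|\le(1+\theta)\mu|I| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider good curves $\gamma_n$ corresponding to values of $\delta_0$ that tend to zero. The periods of those which are loops tend to infinity, because otherwise a limit would be a null loop of $V_0$. So $|I|\to\infty$ and $\A_{V_0}(\gamma_n|_I)/|I|\to0$, and (ii) follows for large $n$ from unique ergodicity.

For (i), suppose that $\gamma_n(0)\in B_{5\rho}$. The $V'$-defect of a good loop over one period is at most $\delta_0$. Hence, by Lemma \ref{lem:comp}, a subsequence converges locally uniformly to a $V_0$-semistatic curve. On a fixed interval around $0$ the $\gamma_n$ are interior extremals with bounded action. Their speeds are bounded there by conservation of energy, so they are bounded in $C^2$ and converge in $C^1$. The choice of $\rho$ gives (i).
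\end{proof}

We fix such a $\delta_0$. Constants denoted by $C$ do not depend on the good curves or on their potentials. By (i), two distinct times at which a good curve lies in $B_{3\rho}$ at the same level differ by at least $3\rho$, since the curve must leave $B_{5\rho}$ in between.

Let $\gamma$ be good for $V$, with $\gamma(t)\in B_{2\rho}$, and let $|\Delta|\le\rho$. To \emph{bend} $\gamma$ at time $t$ by $\Delta$ means to replace it by
\[
\tilde\gamma(t')=\gamma(t')+\big(1-|t'-t|/\rho\big)_+\Delta .
\]
The modified arc stays in $B_{5\rho}$ and the first variation vanishes. Thus
\begin{equation}\label{eq:bend}
|\A_V(\tilde\gamma)-\A_V(\gamma)|\le C|\Delta|^2 .
\end{equation}

\subsection{Channels and returns}
For a good loop $\gamma$, let $D_\gamma$ be the Euclidean distance from the part of $\gamma$ that lies in $\overline B_{3\rho}$.

\begin{lemma}[Channel]\label{lem:channel}
Let $\gamma$ be a good loop with no double point in $B_{3\rho}$. There is a potential $W_\gamma\ge0$ which vanishes on $\gamma$ and satisfies $W_\gamma\ge D_\gamma^2$ on $\overline B_\rho$ and $\|W_\gamma\|_{C^2}\le C$.
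\end{lemma}

\begin{proof}
Let $\tilde D$ be the regularized distance \cite[Chapter VI, Theorem 2]{St}. It is smooth where $D_\gamma>0$, and $D_\gamma\le\tilde D\le CD_\gamma$, $|\nabla^j\tilde D|\le CD_\gamma^{1-j}$ for $j=1,2$, with constants depending only on $d$. Near $\overline B_{2\rho}$ the loop is a finite union of disjoint graphs $y=y_i(z)$, with $|y_i'|\le2\theta$ and $|y_i''|\le C$. In a small neighborhood of each graph put $q=|y-y_i(z)|^2$, so that $D_\gamma^2\le q\le4D_\gamma^2$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For sufficiently small $\epsilon$, the function
\[
\chi(\tilde D/\epsilon)\,q+\big(1-\chi(\tilde D/\epsilon)\big)\tilde D^2
\]
is of class $C^2$ in $B_{2\rho}$ and is at least $D_\gamma^2$. Its $C^2$ norm is bounded independently of $\epsilon$ and $\gamma$, because derivatives of order $j\leq 2$ of $q$ and $\tilde D^2$ are $O(D_\gamma^{2-j})$. It remains to multiply by a fixed cutoff supported in $B_{2\rho}$ and equal to $1$ on $\overline B_\rho$.
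\end{proof}

The factor $1/P$ in the next lemma is the gain on which the whole argument rests.

\begin{lemma}[Return]\label{lem:return}
There is a constant $C$ with the following property. Let $\gamma$ be as in Lemma \ref{lem:channel}, with period $P\ge1/\delta_0$. Let $\eta$ be a good $V$-semistatic curve, let $I$ be an interval with $|I|\ge1.1\,P$, and suppose that
\[
E:=\int_IW_\gamma(\eta)\,dt\le P/C .
\]
Then there are an interval $[s,t]\subset I$ and a loop $\zeta$ of period $t-s$, equal to $\eta$ on $[s,t-\rho]$, such that $\A_V(\zeta)\le CE/P$.
\end{lemma}

\begin{proof}
Put $\epsilon^2=E/(\theta\mu P)$. We may assume that $6\epsilon<\rho'-\rho$. Let $G$ be the set of $t\in I$ with $\eta(t)\in B_\rho$ and $D_\gamma(\eta(t))\le\epsilon$. By Lemma \ref{lem:good} and Chebyshev's inequality,
\[
|G|\ge\big(1.1(1-\theta)-\theta\big)\mu P\ge1.07\,\mu P .
\]
Let $n_\eta(z)$ be the number of $t\in G$ at which $\eta$ has level $z$. Let $n_\gamma(z)$ be the number of points of $\gamma$ in $B_{\rho'}$ with level $z$. The area formula gives
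\[
\int n_\eta\,dz\ge(1-\theta)|G|>(1+\theta)^2\mu P\ge\int n_\gamma\,dz .
\]
Hence $n_\eta(z)>n_\gamma(z)$ for some $z$. If $t\in G$, we can follow $\gamma$ from its point nearest to $\eta(t)$ until it reaches the level of $\eta(t)$. This gives a point of $\gamma\cap B_{\rho'}$ at that level, within $3\epsilon$ of $\eta(t)$. By the pigeonhole principle there are $s<t$ in $G$, with the same level, such that $|\eta(s)-\eta(t)|\le6\epsilon$. In particular $t-s\ge3\rho$.

Bend $\eta$ at time $t$ by $\eta(s)-\eta(t)$, and let $\zeta=\tilde\eta|_{[s,t]}$. The arc $\tilde\eta|_{[t,t+\rho]}$ joins $\eta(s)$ to $\eta(t+\rho)$, so its action is at least $\A_V(\eta|_{[s,t+\rho]})$. Therefore \eqref{eq:bend} yields $\A_V(\zeta)\le C\epsilon^2$.
\end{proof}

\subsection{Proof of the closing lemma}
Fix $\delta>0$ so small that a perturbation of $V_0$ by two channels multiplied by $\delta$, and by one more term of $C^2$ norm at most $\delta$, lies in $\mathcal U$ and within $\delta_0$ of $V_0$. From now on constants may depend on $\delta$, but not on the large parameter $T$ introduced below. We write $\A_j$, $c_j$ for $\A_{V_j}$, $c(V_j)$.

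By Tonelli's theorem and (N), the minimum of $\A_0$ over loops of period at most $S$ is attained and positive. It tends to zero as $S\to\infty$, as one sees by closing a semistatic curve between two near passages at $x_0$. So the periods of the minimizers tend to infinity. Hence, for arbitrarily large $T$, there is a loop $\gamma_0$ of period $T$ such that
\[
a:=\A_0(\gamma_0)=\min\{\A_0(\gamma):\gamma\text{ has period at most }T\}>0,
\]
and $a\to0$ as $T\to\infty$. For large $T$ this loop is good. It has no double point in $B_{3\rho}$, since it would then split into two loops of smaller action.

\medskip
\noindent\textbf{I. A gap between the actions of short and long loops.}
Set $V_1=V_0+\delta W_{\gamma_0}$. Testing with $\gamma_0$ gives $0\le c_0-c_1\le a/T$. Thus every curve of duration $S$ satisfies
\begin{equation}\label{eq:A1}
\A_1(\gamma)\ge\A_0(\gamma)+\delta\int_\gamma W_{\gamma_0}-\frac{aS}{T}.
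\end{equation}
In particular,
\begin{equation}\label{eq:gap}
\A_1(\gamma)\ge a/10\quad\text{for every loop of period at most }0.9\,T .
\end{equation}
Along a $V_1$-semistatic curve, $\A_1$ is bounded above and $\A_0$ is bounded below. By \eqref{eq:A1}, the integral of $W_{\gamma_0}$ along this curve is at most $2a/\delta$ on some interval of length $1.1\,T$. Let $\gamma_1$ minimize $\A_1$ among loops of period at most $1.1\,T$. Then Lemma \ref{lem:return} and (N) give
\begin{equation}\label{eq:a1}
0<a_1:=\A_1(\gamma_1)\le Ca/T .
\end{equation}

\medskip
\noindent\textbf{II. A loop which is optimal well beyond its own period.}
The loop $\gamma_1$ is good and meets $B_{\rho/4}$. So it contains a graph $y=y_1(z)$, $|z|\le\rho/4$, which lies in $B_{\rho/2}$. Fix a smooth function $\phi\ge0$ supported in $(-\rho/4,\rho/4)$ with integral $1$, and a smooth function $\psi$ supported in the unit ball of $\R^{d-1}$ with $0\le\psi\le1=\psi(0)$. Define
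\[
g^2=aT^{-1/2},\qquad\lambda=100\,a_1,\qquad f(z,y)=\phi(z)\,\psi\Big(\frac{y-y_1(z)}{g}\Big),\qquad V_2=V_1-\lambda f .
\]
For large $T$ the function $f$ is supported in $B_\rho$ and $0\le f\le C$. By \eqref{eq:a1},
\[
\|\lambda f\|_{C^2}\le C\lambda g^{-2}\le CT^{-1/2},\qquad \lambda T\le Ca,\qquad g^2+\lambda=o(a).
\]
Put $\B(\gamma)=\A_1(\gamma)-\lambda\int_\gamma f$.

Consider a loop $\gamma$ of period at most $1.7\,T$ which minimizes $\B$ among loops with the same period and satisfies $\B(\gamma)\le a$. Then $\A_1(\gamma)\le Ca$, so $\gamma$ is good for $V_2$. Let $N$ be the largest number of times in one period at which $\gamma$ lies in $\{f>0\}$ at one and the same level. By the area formula,
\begin{equation}\label{eq:reward}
\int_\gamma f\le\frac{N}{1-\theta}.
\end{equation}
If $N\ge1$, bend $\gamma$ at $N-1$ of these $N$ times, by at most $2g$ each, so that the $N$ points coincide. This changes $\B$ by at most $CNg^2$, and the integral of $f$ along the new curve is at most $CN$. The new curve splits into $N$ loops. If $k$ of them have period at most $0.9\,T$, then \eqref{eq:gap} gives, for large $T$,
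\begin{equation}\label{eq:split}
\B(\gamma)\ge\frac{ka}{10}-CN(g^2+\lambda)\ge\frac{ka}{10}-\frac{Na}{30}.
\end{equation}

Apply this first to a minimizer of $\B$ among loops of period at most $0.9\,T$. If its value is at most $a$, then either $N=0$ and \eqref{eq:gap} applies, or $k=N\ge1$. Therefore
\begin{equation}\label{eq:gapB}
\B(\gamma)\ge a/15\quad\text{for every loop of period at most }0.9\,T .
\end{equation}

Next, let $\Gamma$ minimize the quotient of $\B$ by the period among loops of period at most $1.7\,T$. Call $P$ its period and $-e$ the minimum. Since $\int_{\gamma_1}f\ge1/(1+\theta)$, we have $\B(\gamma_1)\le-98\,a_1$, and so
\[
e\ge\frac{98\,a_1}{1.1\,T}>0 .
\]
Thus \eqref{eq:reward} and \eqref{eq:split} apply to $\Gamma$. At most one of its $N$ pieces has period larger than $0.9\,T$, so $k\ge N-1$, and $\B(\Gamma)<0$ forces $N\le1$. Then $eP=-\B(\Gamma)\le\lambda/(1-\theta)\le102\,a_1$. Together with \eqref{eq:gapB}, this yields
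\begin{equation}\label{eq:period}
0.9\,T<P<1.2\,T .
\end{equation}
The loop $\Gamma$ has no double point in $B_{3\rho}$. Otherwise it would split into two loops, the shorter of which has $\B>0$ by \eqref{eq:gapB}, and the other one would have a smaller quotient than $\Gamma$.

\medskip
\noindent\textbf{III. The second channel.}
Set $W=W_\Gamma$ and $V_3=V_2+\delta W\in\mathcal U$. For a curve of duration $S$,
\[
\A_3(\gamma)=\B(\gamma)+\delta\int_\gamma W+(c_3-c_1)S .
\]
By (N) we have $\A_3(\Gamma)>0$, that is, $c_3-c_1>e>0$. The definition of $e$ and \eqref{eq:gapB} then show that
\begin{align}
\A_3(\zeta)&>\delta\int_\zeta W&&\text{for every loop $\zeta$ of period at most }1.7\,T,\label{eq:key1}\\
\A_3(\zeta)&\ge a/15&&\text{for every loop $\zeta$ of period at most }0.9\,T.\label{eq:key2}
\end{align}
Since $V_3\ge V_1-C\lambda$, we also have $c_3-c_1\le C\lambda$, and so $\A_3(\Gamma)\le Ca$.

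Let $\eta$ be a $V_3$-semistatic curve. We claim that
\begin{equation}\label{eq:E}
E:=\sup\Big\{\int_JW(\eta)\,dt:\ J\text{ an interval of length }0.2\,T\Big\}\le Ca .
\end{equation}
Consider the closed set $\mathcal T=\{t:\eta(t)\in\overline B_\rho,\ W(\eta(t))\le a\}$. Along $\eta$ we have
\begin{equation}\label{eq:A3}
\A_3\ge\A_1+\int(\delta W-\lambda f)\,dt,
\end{equation}
so the upper long time averages of $W(\eta)$, in both time directions, are at most $C\lambda=o(a)$. In view of Lemma \ref{lem:good}(ii), $\mathcal T$ is unbounded above and below. Moreover, $\delta W(\eta)-\lambda f(\eta)\ge0$ outside $\mathcal T$.

Given $J=[t_1,t_2]$ of length $0.2\,T$, let $s$ be the last point of $\mathcal T$ with $s\le t_1-\rho$, and let $t$ be the first one with $t\ge t_2+\rho$. Bend $\eta$ at $s$ and at $t$, by at most $\sqrt a$, so that $p=\tilde\eta(s)$ and $q=\tilde\eta(t)$ lie on $\Gamma$. By \eqref{eq:bend}, the defect of $\tilde\eta$ on $[s-\rho,t+\rho]$, and hence on $[s,t]$, is at most $Ca$. So $\A_3(\tilde\eta|_{[s,t]})$ exceeds by at most $Ca$ the action of the arc of $\Gamma$ from $p$ to $q$. Let $\zeta$ be the loop formed by $\tilde\eta|_{[s,t]}$ and the complementary arc of $\Gamma$. Then $\A_3(\zeta)\le\A_3(\Gamma)+Ca\le Ca$.

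Inequality \eqref{eq:A3} holds along $\zeta$ too, and $\A_1(\zeta)\ge0$. The function $\delta W-\lambda f$ is nonnegative along $\zeta$, except possibly on the $\rho$-neighborhood of $J$, on the two bends and on the arc of $\Gamma$. These have total duration at most $CT$. Consequently
\[
\delta\int_JW(\eta)\,dt\le\A_3(\zeta)+C\lambda T\le Ca,
\]
which proves \eqref{eq:E}.

\medskip
\noindent\textbf{IV. Conclusion.}
Choose $J$ in \eqref{eq:E} with $\int_JW(\eta)\,dt\ge E/2$. After a time translation, $J=[-0.1\,T,0.1\,T]$. Let $I=[-0.7\,T,0.7\,T]$. Then $|I|\ge1.1\,P$ by \eqref{eq:period}, and $\int_IW(\eta)\,dt\le7E$. Lemma \ref{lem:return}, applied to $\Gamma$ and $\eta$, gives $[s,t]\subset I$ and a loop $\zeta$ with
\[
\A_3(\zeta)\le CE/T\le Ca/T .
\]
For large $T$, \eqref{eq:key2} implies that $t-s>0.9\,T$. Hence $s<-0.2\,T$ and $t>0.2\,T$, so $\zeta$ coincides with $\eta$ on $J$. Now \eqref{eq:key1} gives
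\[
\delta E/2<\A_3(\zeta)\le CE/T .
\]
This is impossible for large $T$, whether $E$ is zero or positive. Thus (N) is false, and Proposition \ref{prop:closing} is proved.\qed

\section{Stability of closed orbits}\label{sec:stab}

Let $\mathcal S$ be the set of potentials whose semistatic curves are all time translates of a single constant or periodic curve. Let $\OO=\OO(M)$ be the interior of $\mathcal S$ in $C^2(M)$. Our goal is to show that $\OO$ is dense.

\subsection{Minimizers confined to the boundary}

\begin{lemma}[Confinement]\label{lem:conf}
Assume that $\OO$ is dense for all Tonelli Lagrangians on manifolds without boundary. Let $V$ be such that, for every $\lambda>0$, all $(V+\lambda r)$-semistatic curves are $V$-semistatic and lie in one component $\Sigma$ of $\partial M$. Then $V\in\overline{\OO(M)}$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$. Along every $(V+\lambda r)$-semistatic curve we have $\beta_V\ge0$ by Lemma \ref{lem:reg}, and so $\beta_{V+\lambda r}=\beta_V+\lambda\alpha>0$. By (S1), if $U$ is close to $V+\lambda r$, every $U$-semistatic curve $\gamma$ stays near $\Sigma$ and satisfies $\beta_U(\gamma,\dot\gamma)>0$. By Lemma \ref{lem:reg}, $r\circ\gamma$ is convex. Being bounded on $\R$, it is constant, and the constant must be zero. So $\gamma$ lies in $\Sigma$. If $d=1$, then $\Sigma$ is a point and $U\in\OO(M)$.

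Let $d\geq2$. Since $\A_U$ is bounded along $\gamma$, the restriction of $L+U$ to $T\Sigma$ has critical value $c(U)$, and $\gamma$ is semistatic for this restriction. Potentials on $\Sigma$ extend to $M$ with control of the norm. Hence there are potentials $U$ arbitrarily close to $V+\lambda r$ with $U|_\Sigma\in\OO(\Sigma)$, and these belong to $\OO(M)$. Finally let $\lambda\to0$.
\end{proof}

\subsection{Reduction near a closed orbit}

\begin{proposition}[Stabilization]\label{prop:stab}
Assume that $V$ has a null loop, and that it has no constant null loop in $\partial M$. Then $V\in\overline\OO$.
\end{proposition}

The proof occupies this subsection and the next one. If $V$ has a constant null loop, we call it $\Gamma$. Otherwise, by Lemma \ref{lem:reg} and (S2), null loops are immersed $C^{1,1}$ curves. Taking the shortest time interval between two passages of one of them through the same point, we obtain an embedded null loop $\Gamma$.

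There is a potential $W$, of arbitrarily small norm, which vanishes on $\Gamma$ and is bounded below by a positive multiple of $\dist(\cdot,\Gamma)^2$. To construct it, apply Whitney's extension theorem in local charts to the jet along $\Gamma$ with value $0$, gradient $0$ and Hessian equal to the orthogonal projection onto the normal space, and use a partition of unity. Set $V'=V+W$. By Lemma \ref{lem:iso} and (S3), $c(V')=c(V)$ and the $V'$-semistatic curves are the time translates of $\Gamma$. It is enough to prove that $V'\in\overline\OO$.

Suppose first that $\Gamma$ is not constant. For $v\ne0$ and $e>-L(x,0)$, consider the Jacobi metric
\[
\ell(x,v,e)=\min_{\tau>0}\ \tau\big(L(x,v/\tau)+e\big).
\]
The minimum point $\tau$ is unique and nondegenerate, and it is characterized by the fact that $v/\tau$ has energy $e$. Hence $\ell$ is of class $C^2$, $\ell_e=\tau>0$, and $\ell_{vv}$ is positive definite on hyperplanes transversal to $v$.

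Approximate $\Gamma$ in $C^1$ by a smooth closed curve with bounded curvature. Its normal exponential map gives coordinates $(\sigma,y)\in\R\times\R^{d-1}$ on the universal cover of a tube containing $\Gamma$. Going twice around the tube if necessary, we may take them $1$-periodic in $\sigma$. The curve $\Gamma$ is a graph $y=y_0(\sigma)$, and we put
\[
\xi=y-y_0(\sigma),\quad b(\sigma)=r(\sigma,y_0(\sigma)),\quad n(\sigma)=D_yr(\sigma,y_0(\sigma)),\quad\KK=\{b=0\}.
\]
Here $b\geq0$ is of class $C^{1,1}$ and $n$ is Lipschitz. Moreover $n\ne0$ on the contact set $\KK$, because $\Gamma$ is tangent to $\partial M$. As the metric is a product near $\partial M$, we have $r=b+\langle n,\xi\rangle$ for $\sigma$ near $\KK$. So, for small $\xi$, the state constraint is the convex condition
\[
b(\sigma)+\langle n(\sigma),\xi\rangle\ge0 .
\]
A function $\xi(\sigma)$ that satisfies it is called \emph{admissible}. For $U$ near $V'$, let
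\[
G_U(\sigma,\xi,\xi')=\ell\big(x,x',U(x)+c(U)\big),
\]
where $x$ and $x'$ are the position and the $\sigma$-derivative of the graph $y_0+\xi$. We define $G_V$ in the same way.

If $\Gamma$ is a constant, we take instead a chart $\xi$ centered at $\Gamma$, and set $\sigma=t$, $G_U=L+U+c(U)$, $\KK=\emptyset$. All small $\xi$ are then admissible.

In both cases $G_U$ and its derivatives up to order two in $(\xi,\xi')$ are periodic in $\sigma$ and jointly continuous in $(\sigma,\xi,\xi',U)$, and the Hessian in $\xi'$ is positive definite. By (S1) and \eqref{eq:energy}, each $U$-semistatic curve is the graph of an admissible function $\xi$ defined on $\R$, which we call a \emph{$U$-graph}. A $U$-graph minimizes $\int G_U\,d\sigma$ under small admissible perturbations with compact support, and its $C^1$ norm tends to zero, uniformly, as $U\to V'$.

Let $\xi$ be admissible, compactly supported and small in $W^{1,\infty}$. Since $\Gamma$ is $V$-semistatic and $\ell_e>0$, the integral $\int(G_{V'}(\xi)-G_{V'}(0))\,d\sigma$ is bounded below by a positive multiple of $\|\xi\|_{L^2}^2$. The first variation at $0$ in the direction $\xi$ is nonnegative. So, by Taylor's formula, the same integral is at least $C^{-1}\|\xi'\|_{L^2}^2-C\|\xi\|_{L^2}^2$. Combining the two bounds, we find $k>0$ such that
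\begin{equation}\label{eq:QG}
\int\big(G_{V'}(\xi)-G_{V'}(0)\big)\,d\sigma\ge k\|\xi\|_{H^1}^2 .
\end{equation}

\subsection{Forced contact and uniqueness}
Given $h>0$, we say that $U$ has the \emph{$h$-contact property} if every $U$-graph touches $\partial M$ within distance $h$ of each point of $\KK$.

\begin{lemma}[Uniqueness]\label{lem:uniq}
There are $h\in(0,1)$ and a neighborhood of $V'$ in which every potential with the $h$-contact property belongs to $\mathcal S$.
\end{lemma}

\begin{proof}
Let $Q$ be the second variation of $\int G_{V'}$ at $0$. If $\xi$ is Lipschitz and compactly supported, and $\langle n,\xi\rangle=0$ near $\KK$, then small multiples of $\pm\xi$ are admissible. So \eqref{eq:QG} gives $Q(\xi)\ge2k\|\xi\|_{H^1}^2$. By density, this holds for all compactly supported $\xi\in H^1$ with $\langle n,\xi\rangle=0$ on $\KK$.

We claim that for every $R$ there is $h>0$ with the following property: if $\xi\in H^1$ is supported in an interval of length $3R$, and $\langle n,\xi\rangle$ has a zero within distance $h$ of each point of $\KK$, then $Q(\xi)\ge k\|\xi\|_{L^2}^2$. If not, by periodicity there are $\xi_j$ with supports in a fixed interval, corresponding to $h_j\to0$, such that $\|\xi_j\|_{L^2}=1$ and $Q(\xi_j)\le k$. Since
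\begin{equation}\label{eq:garding}
Q(\xi)\ge C^{-1}\|\xi'\|_{L^2}^2-C\|\xi\|_{L^2}^2,
\end{equation}
a subsequence converges uniformly and weakly in $H^1$. The limit satisfies $\langle n,\xi\rangle=0$ on $\KK$, $\|\xi\|_{L^2}=1$ and $Q(\xi)\le k$, which is a contradiction. The claim and \eqref{eq:garding} give $Q(\xi)\ge2k_1\|\xi\|_{H^1}^2$ for such $\xi$, where $k_1>0$ does not depend on $R$.

Let $U$ be close to $V'$ and have the $h$-contact property. Let $\xi_1,\xi_2$ be $U$-graphs and $\xi=\xi_1-\xi_2$. The function $\langle n,\xi\rangle$ is nonpositive where $\xi_1$ touches $\partial M$ and nonnegative where $\xi_2$ does. Hence it has a zero within distance $h$ of each point of $\KK$. Let $\tilde Q$ be the symmetric bilinear form whose coefficients are the averages of the Hessian of $G_U$ on the segment from $(\xi_2,\xi_2')$ to $(\xi_1,\xi_1')$. These coefficients are uniformly close to those of $Q$.

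Given an interval $J$ of length $R$, let $\chi=(1-\dist(\cdot,J)/R)_+$. For $t\in[0,1]$ the functions $\xi_1-t\chi^2\xi$ and $\xi_2+t\chi^2\xi$ are admissible. Adding the two first order conditions we get $\tilde Q(\xi,\chi^2\xi)\le0$. In the difference $\tilde Q(\chi\xi,\chi\xi)-\tilde Q(\xi,\chi^2\xi)$ all terms cancel, except the one containing $(\chi')^2$. Therefore
\[
k_1\int_J|\xi|^2\,d\sigma\le\tilde Q(\chi\xi,\chi\xi)\le C\int(\chi')^2|\xi|^2\,d\sigma\le\frac{2C}{R^2}\,\sup_{|J'|=R}\int_{J'}|\xi|^2\,d\sigma .
\]
Fix $R$ with $k_1R^2>2C$, and take the corresponding $h$. Taking the supremum over $J$ gives $\xi=0$.

So there is only one $U$-graph. If $\Gamma$ is constant, this graph is invariant under all translations, hence constant. Otherwise it is $1$-periodic, and its parametrization by time is determined by \eqref{eq:energy} up to translation. In both cases $U\in\mathcal S$.
\end{proof}

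If $\KK=\emptyset$, Lemma \ref{lem:uniq} proves Proposition \ref{prop:stab}. The next lemma completes the proof in the remaining case.

\begin{lemma}[Forced contact]\label{lem:pin}
Let $\KK\neq\emptyset$ and $h\in(0,1)$. Every neighborhood of $V'$ contains a nonempty open set of potentials with the $h$-contact property.
\end{lemma}

\begin{proof}
\textbf{I. The perturbation.} Choose finitely many points of $\Gamma\cap\partial M$ whose lifts $\sigma_i$, $i\in\mathbb Z$, are $h/2$-dense in $\KK$. Let $\phi\ge0$ be smooth, supported in $[-1,1]$, with integral $1$, and put
\[
\phi_w(\sigma)=\sum_iw^{-1}\phi\big((\sigma-\sigma_i)/w\big).
\]
Let $Z_w\ge0$ be the potential $r\,\phi_w(\sigma)$, multiplied by a fixed cutoff supported in the tube and equal to $1$ near $\Gamma$. We consider $U=V'+sZ_w$. First $w>0$ is taken small. Then $s>0$ is taken so small that $U$ lies in the given neighborhood and that all $U$-graphs have $C^1$ norm at most $w^2$. The constants below do not depend on $w$ or $s$.

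On the support of $\phi_w$ we have $b\le Cw^2$. Thus $0\le Z_w\le Cw$ at admissible points with $|\xi|\le w^2$, and testing with $\Gamma$ gives $0\le c(V')-c(U)\le Csw$. As $\ell$ is of class $C^2$, the difference $\Pi=G_U-G_{V'}$ satisfies at these points
\begin{equation}\label{eq:Pi}
\Pi_\xi=s\,\phi_w\,\ell_e\,n+O(sw),\qquad\Pi_{\xi'}=O(sw),\qquad\text{with } C^{-1}\le\ell_e\le C .
\end{equation}

\medskip
\noindent\textbf{II. The displacement is much smaller than the force.}
Fix a $U$-graph $\xi$ and an index $i$. For $j\ge1$ put $J_j=[\sigma_i-j,\sigma_i+j]$ and
\[
S_j=\|\xi\|_{H^1(J_j)}^2,\qquad\zeta=\big(1-\dist(\cdot,J_j)\big)_+\,\xi .
\]
Both $\zeta$ and $\xi-\zeta$ are admissible, so $\int(G_U(\xi)-G_U(\xi-\zeta))\,d\sigma\le0$. The second difference
\[
G_{V'}(\xi)-G_{V'}(\xi-\zeta)-G_{V'}(\zeta)+G_{V'}(0)
\]
vanishes outside $J_{j+1}\setminus J_j$ and is $O(|\xi|^2+|\xi'|^2)$. Hence \eqref{eq:QG} yields
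\[
k\|\zeta\|_{H^1}^2\le C(S_{j+1}-S_j)-\int\big(\Pi(\xi)-\Pi(\xi-\zeta)\big)\,d\sigma .
\]
For every $l$ we have $\langle n,\zeta\rangle(\sigma_l)\ge0$, because $b(\sigma_l)=0$. So, on $[\sigma_l-w,\sigma_l+w]$,
\[
\langle n,\zeta\rangle\ge-C\sqrt w\,\|\zeta\|_{H^1(\sigma_l-w,\sigma_l+w)} .
\]
At most $Cj$ of these disjoint intervals meet the support of $\zeta$. By \eqref{eq:Pi} and the Cauchy-Schwarz inequality,
\[
-\int\big(\Pi(\xi)-\Pi(\xi-\zeta)\big)\,d\sigma\le Cs\sqrt{wj}\,\|\zeta\|_{H^1}.
\]
It follows that $S_j\le C(S_{j+1}-S_j)+Cjs^2w$, that is, $S_j\le\vartheta S_{j+1}+Cjs^2w$ for a fixed $\vartheta<1$. Since $S_j=O(j)$, iteration gives $S_1\le Cs^2w$.

\medskip
\noindent\textbf{III. The boundary has to react.}
Let $\psi_i=\psi(\cdot-\sigma_i)$, where $\psi\ge0$ is smooth, supported in $(-h/2,h/2)$ and equal to $1$ near $0$. The first variation of $\int G_{V'}$ at $0$ in the direction $\psi_in$ is nonnegative. By \eqref{eq:Pi} and Step II, the first variation of $\int G_U$ at $\xi$ in this direction is at least
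\[
-C\sqrt{S_1}+C^{-1}s-Csw\ \ge\ s\,(C^{-1}-C\sqrt w).
\]
For small $w$ this bound is positive, and it is the same for all $i$ and all $U$-graphs. By (S1) and periodicity, the first variation remains positive for all $i$ and all $U'$-graphs when $U'$ is close enough to $U$. On the other hand, it vanishes for a $U'$-graph that does not touch $\partial M$ on the support of $\psi_i$. So all these potentials $U'$ have the $h$-contact property.
\end{proof}

\subsection{Generic periodicity}

\begin{theorem}[Ma\~n\'e's conjecture with state constraints in $C^2$]\label{thm:main}
Let $M$ be a compact connected smooth manifold with smooth, possibly empty, boundary, and let $L\in C^2(TM)$ be a Tonelli Lagrangian. There is an open and dense set $\OO\subset C^2(M)$ such that, for every $V\in\OO$, the $V$-semistatic curves in $M$ are the time translates of a single curve $\Gamma_V$. This curve is either constant, or periodic with image an embedded $C^{1,1}$ circle.
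\end{theorem}

\begin{proof}
By Lemma \ref{lem:mazur}, density follows if every uniquely ergodic potential $V_0$ belongs to $\overline\OO$. When $\partial M=\emptyset$, this is given by Propositions \ref{prop:closing} and \ref{prop:stab}. So Lemma \ref{lem:conf} is available in the general case. Let $m$ be the measure of $V_0$.

Suppose that $m(M^\circ)=0$, and let $\lambda>0$. By Lemma \ref{lem:iso}(a), all $(V_0+\lambda r)$-semistatic curves are $V_0$-static, lie in $\partial M$ and accumulate at every point of $\supp m$. So they lie in one component of $\partial M$, and $V_0\in\overline\OO$ by Lemma \ref{lem:conf}.

Suppose that $m(M^\circ)>0$. By Proposition \ref{prop:closing}, it suffices to prove that every potential $V$ with a null loop belongs to $\overline\OO$. This is Proposition \ref{prop:stab}, unless there is a constant null loop at some $x_*\in\partial M$. In that case, take a small potential $W\ge0$ vanishing only at $x_*$. By Lemma \ref{lem:iso}(b), the constant $x_*$ is the only $(V+W+\lambda r)$-semistatic curve for every $\lambda\ge0$. Hence $V+W\in\overline\OO$ by Lemma \ref{lem:conf}, and $V\in\overline\OO$.

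Finally, a periodic semistatic curve is a null loop. If $\Gamma_V$ is not constant, it contains an embedded null loop, which must be one of its translates.
\end{proof}

The constraint can be active on just a part of the orbit for an open set of potentials, even in very simple situations.

\begin{example}
Let $M\subset\R^2$ be a filled ellipse with semiaxes $1$ and $A>2$, and let $L=\frac12|v|^2-\frac12(x_1v_2-x_2v_1)$. Unconstrained extremals of speed $s$ are counterclockwise circles of radius $s$, on which $L$ has mean zero. Testing with the unit circle at speed $1/2$ gives $c(0)\ge1/8$. So no unconstrained extremal is semistatic for $V=0$, and semistatic curves have speed $s=\sqrt{2c(0)}\ge1/2$. By Lemma \ref{lem:reg} they can slide only where the curvature of $\partial M$ is at most $1/s\le2$, while the maximal curvature is $A$. By (S1), for all $V$ near $0$ every semistatic curve meets both $\partial M$ and $M^\circ$.
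\end{example}

\section{Ergodic MFG with state constraints}\label{sec:MFG}

Call $u\in C(M)$ a \emph{constrained critical solution} for $V$ if, for all $x\in M$ and $t>0$,
\begin{equation}\label{eq:LO}
u(x)=\inf\big\{u(\gamma(0))+\A_V(\gamma):\ \gamma:[0,t]\to M,\ \gamma(t)=x\big\}.
\end{equation}
In a Euclidean domain this is the representation formula for the constrained viscosity solutions of $H(x,Du)=c(V)+V(x)$, see \cite[Proposition 3.2]{CCMW}. For $V\in\OO$, let $m_V$ be the time average of $\Gamma_V$ over one period.

\begin{corollary}[Generic structure of the ergodic problem]\label{cor:HJ}
Let $M$, $L$ and $\OO$ be as in Theorem \ref{thm:main}, and let $V\in\OO$.
\begin{itemize}
\item[(i)] The only projected Mather measure is $m_V$. The Mather, Aubry and Ma\~n\'e sets coincide with the image of $\Gamma_V$.
\item[(ii)] For any point $p$ of $\Gamma_V$, the constrained critical solutions are exactly the functions $\Phi_V(p,\cdot)+\mathrm{const}$.
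\end{itemize}
\end{corollary}

\begin{proof}
(i) Since $\Gamma_V$ is a null loop, it is static and $m_V$ is a projected Mather measure. Let $\gamma_n$ be loops whose mean actions tend to zero. By \eqref{eq:meandefect}, for fixed $R$, the proportion of times $s$ for which the defect of $\gamma_n$ on $[s-R,s+R]$ exceeds $1/R$ tends to zero. By Lemma \ref{lem:comp}, if $R$ is large and $s$ is any other time, then $\gamma_n(s+\cdot)$ is uniformly close to a translate of $\Gamma_V$ during one period of $\Gamma_V$. Averaging in $s$ shows that the time averages of $\gamma_n$ converge to $m_V$.

(ii) The function $\Phi_V(p,\cdot)$ satisfies \eqref{eq:LO}, because a curve starting at $p$ can be made as long as we wish, at no cost, by first turning around $\Gamma_V$.

Conversely, let $u$ satisfy \eqref{eq:LO}. Then $u(y)-u(x)\le\Phi_V(x,y)$, with equality when $x$ and $y$ lie on the null loop $\Gamma_V$. Minimizers in \eqref{eq:LO} have zero defect and satisfy $u(x)=u(\gamma(t/2))+\Phi_V(\gamma(t/2),x)$. By Lemma \ref{lem:comp}, the points $\gamma(t/2)$ accumulate, as $t\to\infty$, at some point $q$ of $\Gamma_V$. Hence
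\[
u(x)=u(p)+\Phi_V(p,q)+\Phi_V(q,x)\ge u(p)+\Phi_V(p,x)\ge u(x).\qedhere
\]
\end{proof}

Let $\mathcal P(M)$ be the space of Borel probability measures on $M$, with the weak topology. In the spirit of \cite[Definition 4.1]{CCMW}, we call $(c,u,m)$ an \emph{equilibrium} of \eqref{eq:MFG} if, for the potential $V+F(\cdot,m)$, the number $c$ is the critical value, $u$ is a constrained critical solution and $m$ is a projected Mather measure. The last result needs neither reversibility of $L$ nor monotonicity of $F$, but it is restricted to small couplings.

\begin{corollary}[Weakly coupled games]
Let $M$, $L$ and $\OO$ be as in Theorem \ref{thm:main}. For every $V\in\OO$ there is $\varepsilon>0$ with the following property. If $m\mapsto F(\cdot,m)$ is continuous from $\mathcal P(M)$ to $C^2(M)$ and $\|F(\cdot,m)\|_{C^2}<\varepsilon$ for all $m$, then \eqref{eq:MFG} has an equilibrium. In every equilibrium, $m$ is a Dirac mass or the time average of one embedded periodic orbit, and $m$ determines $u$ up to an additive constant.
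\end{corollary}

\begin{proof}
Take $\varepsilon$ such that the ball of center $V$ and radius $\varepsilon$ is contained in $\OO$. The description of the equilibria follows from Corollary \ref{cor:HJ}. If $U_n\to U$ in $\OO$, the mean $U$-action of $\Gamma_{U_n}$ tends to zero, and so $m_{U_n}\to m_U$. Thus $m\mapsto m_{V+F(\cdot,m)}$ is a continuous map of the compact convex set $\mathcal P(M)$ into itself, and Schauder's theorem provides a fixed point.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:reg}}

Let $\gamma$ be $V$-semistatic. Since $\A_V(\gamma|_{[s,t]})\le C\dist(\gamma(s),\gamma(t))$, we have $L(\gamma,\dot\gamma)+V(\gamma)+c(V)\le C|\dot\gamma|$ almost everywhere. By superlinearity, $\dot\gamma$ is uniformly bounded. On each bounded interval, the function $\tau\equiv1$ minimizes
\[
\int\tau\big(L(\gamma,\dot\gamma/\tau)+V(\gamma)+c(V)\big)dt,
\]
which is the action of a reparametrization of $\gamma$. The first variation in $\tau$ gives \eqref{eq:energy}.

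Away from $\partial M$, the $C^{1,1}$ bound follows from the Euler-Lagrange equation. In a boundary chart with $x_d=r$, put $p=L_v(\gamma,\dot\gamma)$. Compactly supported variations are admissible if their last component is nonnegative, and also if they are small and supported in $\{\gamma_d>0\}$. Hence, in the sense of distributions,
\[
dp=(L_x+DV)\,dt-e_d\,\kappa,
\]
where $\kappa$ is a nonnegative measure carried by $\{\gamma_d=0\}$. So $p$ has locally bounded variation, and so does $\dot\gamma$, which is a $C^1$ function of $(\gamma,p)$.

At an atom of $\kappa$, strict monotonicity of $L_v$ would make $\dot\gamma_d$ jump downwards. This is impossible at a minimum point of $\gamma_d$. Thus $p$ and $\dot\gamma$ are continuous, and the chain rule gives
\[
d\dot\gamma_d=\beta_V(\gamma,\dot\gamma)\,dt-\alpha(\gamma,\dot\gamma)\,\kappa .
\]
By the coarea formula, the derivative of a continuous function of bounded variation vanishes, as a measure, on each level set of that function. Since $\dot\gamma_d=0$ on $\{\gamma_d=0\}$, we conclude that
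\[
\kappa=\frac{\beta_V}{\alpha}\,\mathbf 1_{\{\gamma_d=0\}}\,dt .
\]
This gives the formula for $(r\circ\gamma)''$ and the sign of $\beta_V$. It also shows that $p$, and therefore $\dot\gamma$, is uniformly Lipschitz.\qed

\end{document}
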